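\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\MR}{\mathfrak R}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf What the Linearity Condition Is Worth in\\ Treatment Recommendation with Feature Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Song and Xie recommend treatments by using sliced inverse regression (SIR) to reduce $p$ covariates to $k$ Feature Scores per treatment. We determine how far their convergence rate can be improved, and find that the answer depends on how accurately the linearity condition of SIR holds. We consider randomized trials with bounded data, centered and well-conditioned covariates, regular score densities, links of smoothness $s>1$, a margin exponent $\alpha>0$ without ties, and $2k<p\le n^\kappa$ for a fixed $\kappa<1$. If the coverage condition of SIR holds and linearity holds up to an error $\zeta\le(p/n)^{1/(2+\alpha)}$, the minimax regret has the exact order
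\[
\Big[n^{-\frac{s}{2s+k}}+\sqrt{p/n}+\min\big\{\zeta\sqrt p,\ (p\zeta^2/n)^{\frac1{4+\alpha}}\big\}\Big]^{1+\alpha}.
\]
Without linearity, the minimum is replaced by $(p\log n/n)^{1/(2+\alpha)}$, and the logarithm is necessary. Dropping coverage has the same cost up to that logarithm. Thus minimax rates faster than $1/n$ are possible under the two conditions together, and impossible under either one alone. In high dimensions, a violation of linearity much smaller than the sampling error $\sqrt{p/n}$ of SIR can already change the regret exponent.
\end{abstract}

\section{Introduction}

A clinical trial may record hundreds of genomic variables, while a physician can look at only a few numbers when choosing a therapy. Chen, Wang, Song and Xie \cite{Chen} propose to obtain these numbers by sliced inverse regression (SIR, \cite{Li}). For each treatment they estimate $k$ linear combinations of the covariates, called Feature Scores, and smooth the response against them. A patient receives the treatment with the highest fitted response. For fixed dimension, twice continuously differentiable links and margin exponent $\alpha$, they bound the regret, that is, the mean response lost relative to the best rule, by
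\begin{equation}\label{source}
O_p\Big(n^{-\frac{2(1+\alpha)}{(k+3)(2+\alpha)}}\Big).
\end{equation}
In this paper we ask what the best possible rate is, and which assumptions are responsible for it.

SIR rests on two conditions. \emph{Linearity} says that the conditional mean of the covariates given the scores is linear. \emph{Coverage} says that the inverse regression curve reveals all $k$ directions. It is tempting to regard both as conveniences for one algorithm, which a more elaborate method could do without. Linearity is also commonly defended on the ground that it holds approximately for most directions in high dimensions \cite{HL}. Our lower bounds apply to all methods. They show that the two conditions can change the optimal rate, and they say how good the approximation has to be.

Earlier work on treatment rules follows two routes. Direct methods maximize an estimate of the mean response over a class of rules. For classes of finite VC dimension their characteristic rate is $n^{-(1+\alpha)/(2+\alpha)}$ \cite{MN,KT}. Indirect methods plug in a regression estimate \cite{QM}. Audibert and Tsybakov \cite{AT} showed that pointwise control of this estimate gives the classification rate $n^{-s(1+\alpha)/(2s+k)}$ with $k$ known features and smoothness $s$. They proved a matching lower bound when $\alpha s\le k$. See \cite{LC} for plug-in treatment rules.

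The closest result with unknown scores is due to Ma and Cai \cite{MC}. For bandits with one index per arm and rank-monotone responses, they obtain the per-round regret $(n^{-s/(2s+1)}+\sqrt{p/n})^{1+\alpha}$. This is optimal up to logarithms over a range of $(\alpha,s)$. They assume regularity of the conditional law of the index given the remaining covariates. Dey et al.\ \cite{Dey} use SIR under exact linearity in monotone multi-index bandits. Minimax theory for SIR itself \cite{LLHL,HTL} concerns the error in the directions. To our knowledge, the dependence of the optimal regret on the linearity condition has not been determined.

In summary, under the assumptions of Section 2.2 we obtain 1) the minimax regret under the SIR conditions, up to constants, for every $k\ge1$, $s>1$ and $\alpha>0$; 2) its dependence on the size of a violation of linearity, including an intermediate regime with exponent $(1+\alpha)/(4+\alpha)$; 3) the cost of dropping either condition; and 4) a single rule that benefits from the conditions when they hold and remains minimax when they are dropped. A logarithmic gap remains in two cases, which are listed in Section 5.

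Section 2 sets up the model and describes the rules. Section 3 states the rates. Section 4 describes the least favorable trials and gives numerical exponents, and Section 5 discusses limitations. All proofs are in the Supplementary Materials, included as Section 6.

\section{Recommendation with approximately linear Feature Scores}

\subsection{Value function and minimax regret}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\R^p$, treatment $A\in\{1,\dots,M\}$ and response $Y\in[0,1]$. The randomization probability $\pi(a\mid x)$ is known. Put
\[
Q_0(x,a)=\E[Y\mid X=x,A=a],\qquad \omega^a=\one\{A=a\}/\pi(a\mid X).
\]
The Value of a rule $d$ is $\mathcal V(d)=\E Q_0(X,d(X))=\E[\omega^{d(X)}Y]$. It is maximized by $d_0(x)\in\arg\max_aQ_0(x,a)$. The regret of $d$ and the minimax regret of a class $\mathcal Q$ of distributions are
\[
R(d)=\mathcal V(d_0)-\mathcal V(d),\qquad
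\MR(\mathcal Q)=\inf_{\hat d}\sup_{P\in\mathcal Q}\E_PR(\hat d).
\]
The infimum is over all rules computed from the data, possibly with randomization.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sv_k$ for the $k$th largest singular value. For a random vector, $\|Z\|_r=(\E|Z|^r)^{1/r}$.

\subsection{The Feature Score model}

Fix $M\ge2$, $k\ge1$, $s>1$, $\alpha>0$, $\kappa\in(0,1)$ and a constant $K\ge M$. Also fix a partition of $[0,1]$ into $J\ge k+1$ intervals $I_1,\dots,I_J$ of positive length, called slices. Throughout, $\pi\ge1/K$ and $2k<p\le n^\kappa$.

\begin{enumerate}
\item[(C.1)] Let $\Delta(x)=Q_0(x,d_0(x))-\max_{a\ne d_0(x)}Q_0(x,a)$. Then $P(\Delta(X)\le t)\le Kt^\alpha$ for all $t>0$.
\item[(C.2)] $X\in[-K,K]^p$, $\E X=0$, and the eigenvalues of $\Sigma=\E XX^\top$ lie in $[1/K,K]$.
\item[(C.3)] For each $a$ there is $B_a\in\R^{k\times p}$, with singular values in $[1/K,K]$, such that the law of $Y$ given $X=x,A=a$ depends on $x$ only through $B_ax$. Its mean is $\eta_a(B_ax)$. The function $\eta_a$ and its partial derivatives of order less than $s$ are bounded by $K$ on $\R^k$. Those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $K$.
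\item[(C.4)] Each score $B_aX$ has a convex support inside $\{|z|\le K\}$, and a Lebesgue density between $1/K$ and $K$ on that support.
\end{enumerate}
The next two assumptions are quantitative forms of the SIR conditions. Let $T^a=\omega^a(\one\{Y\in I_j\})_{j\le J}\in\R^J$.
\begin{enumerate}
\item[(C.5)] (Coverage) $\sv_k\big(\E[B_aX\,(T^a)^\top]\big)\ge1/K$ for each $a$.
\item[(C.6)] (Linearity up to $\zeta$) $\min_{\Lambda\in\R^{p\times k}}\big\|\E[X\mid B_aX]-\Lambda B_aX\big\|_2\le\zeta$ for each $a$.
\end{enumerate}
Let $\cP$ be the class defined by (C.1)--(C.4), and $\cP_\zeta$ the class defined by all six assumptions. Thus $\cP_0$ is the usual SIR model. Let $\cP_{\rm lin}$ consist of the members of $\cP$ that satisfy (C.6) with $\zeta=0$, with no coverage requirement.

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed above, and never on $n$, $p$, $\zeta$ or $P$. The same holds for the constants in $\asymp$ and for the meaning of ``large $n$''.

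\subsection{The algorithm}

Put $L=\lceil2/(1-\kappa)\rceil$. Split the sample into folds $0,\dots,L+3$, each of size $m=\lfloor n/(L+4)\rfloor$. Let $\mathbb P_l$ denote the average over fold $l$, and let $\hat\Sigma_l=\mathbb P_lXX^\top$.

\paragraph{Step 1: directions.} We use the least squares form of SIR, refitted on fresh folds. For treatment $a$, start from $\hat\Theta_0=0\in\R^{p\times J}$ and set
\[
\hat\Theta_l=\hat\Theta_{l-1}+\hat\Sigma_0^{-1}\,\mathbb P_l\big[X(T^a-\hat\Theta_{l-1}^\top X)^\top\big],\qquad l=1,\dots,L,
\]
using a pseudo-inverse if necessary. Let $O\in\R^{J\times k}$ contain the top $k$ right singular vectors of $\hat\Theta_L$, and put $\hat B_a=(\hat\Theta_LO)^\top$. Refitting avoids the bias of misspecified least squares when $p$ exceeds $\sqrt n$, a difficulty studied in \cite{CKR}.

What matters for a decision is the error in the score of each individual patient. Call a random matrix $\tilde B$ \emph{$t$-accurate} for $B_a$ if there is a random $k\times k$ matrix $G$, with singular values in $[c,C]$, such that
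\[
\sup_{x\in[-K,K]^p}\big\|\,|(\tilde B-GB_a)x|\wedge1\,\big\|_r\le C_rt\qquad\text{for every }r\ge2 .
\]

\begin{lemma}\label{sir}
There is $\zeta_0>0$ such that the following holds for $\zeta\le\zeta_0$, $P\in\cP_\zeta$ and large $n$. There is a matrix $D_a$, determined by $P$ and folds $0,\dots,L$, such that $\|D_a\|_F\le C\zeta$ and $\hat B_a-D_a$ is $\sqrt{p/n}$-accurate for $B_a$.
\end{lemma}

\paragraph{Step 2: links.} Fix a target accuracy $t$ and put $h=t^{1/s}$. Let $b=(b_1,\dots,b_M)$ be any list of $k\times p$ matrices. Given $x$ and $a$, take the observations of fold $L+1$ with $|b_a(X_i-x)|\le h$. Regress $\omega_i^aY_i$ on the monomials of degree less than $s$ in $b_a(X_i-x)/h$. Let $\hat Q_b(x,a)$ be the intercept, clipped to $[0,1]$, or zero if the fit is not unique. The plug-in rule is $d_b(x)\in\arg\max_a\hat Q_b(x,a)$.

\begin{lemma}\label{plug}
Let $P\in\cP$ and $n^{-s/(2s+k)}\le t\le c$, with $c$ sufficiently small. Suppose that $b$ is independent of fold $L+1$ and that each $b_a$ is $t$-accurate for $B_a$. Then $\E R(d_b)\le Ct^{1+\alpha}$.
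\end{lemma}

\paragraph{Step 3: correction by the empirical Value.} Let $\Pi$ be a distribution on lists $b$, determined by folds $0,\dots,L$. With $\lambda=t/(2K^2)$, define
\[
\hat\Pi(db)\propto\exp\big\{\lambda m\,\mathbb P_{L+2}[\omega^{d_b(X)}Y]\big\}\,\Pi(db),\qquad
d_\Pi(x)\in\arg\max_a\hat\Pi\{b:d_b(x)=a\}.
\]
Exponential weighting and the argument behind the next lemma are standard in PAC-Bayesian theory \cite{Cat}. The Gaussian perturbations used with it below follow an idea of \cite{LST}.

\begin{lemma}\label{gibbs}
Let $P\in\cP$ and $t\le1$. For every distribution $\Pi'$ determined by $P$ and folds $0,\dots,L$,
\[
\E R(d_\Pi)\le C\,\E\Big[\int R(d_b)\,\Pi'(db)+t^{1+\alpha}+\frac{\KL(\Pi',\Pi)}{nt}\Big].
\]
\end{lemma}

\section{Minimax rates}

Define
\[
\epsilon_n=n^{-\frac s{2s+k}}+\sqrt{\frac pn},\qquad t_1=\zeta\sqrt p,\qquad t_2=\Big(\frac{p\zeta^2}n\Big)^{\frac1{4+\alpha}},
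\]
\[
t_3=\Big(\frac pn\Big)^{\frac1{2+\alpha}},\qquad t_*=\Big(\frac{p\log n}n\Big)^{\frac1{2+\alpha}}.
\]
In all three theorems, $n$ is large, $2k<p\le n^\kappa$, and $K\ge K_0$. The constant $K_0$ depends only on $M,k,s,\alpha$ and the slices.

\begin{theorem}\label{main}
For every $\zeta\ge0$,
\[
c\,\big(\epsilon_n+\min\{t_1,t_2,t_3\}\big)^{1+\alpha}\le\MR(\cP_\zeta)\le C\,\big(\epsilon_n+\min\{t_1,t_2,t_*\}\big)^{1+\alpha}.
\]
If $\zeta\le t_3$, then $t_2\le t_3$, and hence $\MR(\cP_\zeta)\asymp(\epsilon_n+\min\{t_1,t_2\})^{1+\alpha}$. In particular, $\MR(\cP_0)\asymp\epsilon_n^{1+\alpha}$.
\end{theorem}

\begin{theorem}\label{drop}
\textup{(a)} There is a constant $\gamma>0$ such that, for all $\zeta\ge n^{-\gamma}$,
\[
\MR(\cP_\zeta)\asymp\MR(\cP)\asymp(\epsilon_n+t_*)^{1+\alpha}.
\]
\textup{(b)} Under exact linearity without coverage,
\[
c\,(\epsilon_n+t_3)^{1+\alpha}\le\MR(\cP_{\rm lin})\le C\,(\epsilon_n+t_*)^{1+\alpha}.
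\]
\end{theorem}

\begin{theorem}\label{safe}
For each given $\zeta\ge0$, there is one rule that attains both the upper bound of Theorem \ref{main} over $\cP_\zeta$ and the order $(\epsilon_n+t_*)^{1+\alpha}$ over $\cP$.
\end{theorem}

\begin{remark}
For fixed $p$ and $s=2$, the minimax regret under the SIR conditions is $n^{-2(1+\alpha)/(k+4)}$. Its exponent is larger than that of \eqref{source} by the factor $(2+\alpha)(k+3)/(k+4)$. Even the rate over $\cP$, where neither SIR condition is assumed, is faster than \eqref{source}.
\end{remark}

\begin{remark}
Our bounds are uniform and in expectation, whereas \eqref{source} holds in probability at a fixed distribution. The assumptions also differ. In addition to uniform constants, we require bounded responses, centered covariates, known randomization, no ties and convex score supports. As in \cite{Li}, we let the whole response distribution depend on the score, whereas \cite{Chen} state this for the mean. We do not require differentiable score densities.
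\end{remark}

\begin{remark}
For fixed $p$, the SIR conditions improve the order of the minimax regret if and only if $\alpha s\ge k$. The gain is logarithmic at equality and polynomial beyond it. With one score and $s=2$, the threshold is $\alpha=1/2$. If $s(\alpha-1)>k$, then $\MR(\cP_0)=o(1/n)$. By Theorem \ref{drop}, neither condition alone gives a minimax rate as fast as $1/n$, for any $s$ and $\alpha$.
\end{remark}

\begin{remark}\label{tol}
Suppose that $t_3/\epsilon_n\to\infty$. By Theorem \ref{main}, the rate of $\cP_0$ is preserved if and only if
\[
\zeta=O\Big(\max\big\{\epsilon_n/\sqrt p,\ \sqrt{n/p}\;\epsilon_n^{2+\alpha/2}\big\}\Big).
\]
When $\epsilon_n\asymp\sqrt{p/n}$, this tolerance is $\max\{n^{-1/2},(p/n)^{1/2+\alpha/4}\}$, which is polynomially smaller than $\sqrt{p/n}$. In contrast, the proof of Lemma \ref{sir} bounds the Euclidean error of the directions by $O_p(\sqrt{p/n}+\zeta)$. A violation can therefore leave that bound unchanged and still change the regret exponent.
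\end{remark}

\section{Least favorable trials and an illustration}

Each lower bound uses a rare subgroup, of probability $t^\alpha$, in which two treatments differ by about $t$. The scores of these patients lie in the same range as those of other patients, so (C.4) holds. What is rare is the combination of the two scores. This is how treatment-specific scores remove the restriction $\alpha s\le k$ found in the lower bound of \cite{AT}.

The role of linearity can be seen in the same example. Some covariate patterns shift the first score by $\pm t$, with unknown signs. Outside the rare subgroup, these patterns occur only at scores where the response distribution is flat. The responses of ordinary patients then say nothing about the signs. Exact linearity forces the covariate distribution to move with the signs, so that ordinary patients become informative. If a violation is allowed, the covariate distribution can stay fixed. Hiding $N$ signs in this way takes a violation of order $t\sqrt{N/p}$, and the rare subgroup cannot reveal them if $N\ge\max\{1,nt^{2+\alpha}\}$. Together with $N\le p$, these relations produce $t_1$, $t_2$ and $t_3$. Section 6.5 gives the proof.

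Table \ref{tab} evaluates the theorems for one score and $s=2$. In its last row, the tolerance of Remark \ref{tol} is $n^{-3/8}$, while $\sqrt{p/n}=n^{-1/4}$.

\begin{table}[ht]
\centering
\caption{Exponent $e$ in the regret $n^{-e}$ for $k=1$ and $s=2$. The last column omits the logarithmic factor.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Bound \eqref{source} & $\zeta=0$ & $\zeta=\sqrt{p/n}$ & No linearity\\
\midrule
$p$ fixed, $\alpha=1$ & $1/3$ & $4/5$ & $4/5$ & $2/3$\\
$p$ fixed, $\alpha=2$ & $3/8$ & $6/5$ & $6/5$ & $3/4$\\
$p\asymp\sqrt n$, $\alpha=1$ & -- & $1/2$ & $2/5$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Linearity and coverage allow the whole trial to inform the scores of the few patients for whom the decision is close. When linearity is sufficiently accurate, the indirect rule of Steps 1 and 2 is optimal. In the intermediate regime, the optimal rate is attained by a direct search based on the Value and centered at the SIR estimate.

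Our bounds differ by at most $(\log n)^{(1+\alpha)/(2+\alpha)}$ in two cases: the class $\cP_\zeta$ with $t_3<\zeta<n^{-\gamma}$, and the class $\cP_{\rm lin}$. Elsewhere they match up to constants. The lower bounds concern the worst covariate distribution, so further assumptions on the joint law of $X$, such as those in \cite{MC}, may replace linearity. The rules use $k,s,\alpha,\kappa,K$ and a nominal value of $\zeta$. We do not claim that Step 3 can be computed in polynomial time when $p$ grows.

\section{Supplementary Materials}

We use two standard inequalities for averages of $m$ independent copies. Rosenthal's inequality \cite{Ros} states that, for a random vector $Z$ of fixed dimension and $r\ge2$,
\begin{equation}\label{ros}
\|\bar Z-\E Z\|_r\le C_r\big(m^{-1/2}\|Z\|_2+m^{-1+1/r}\|Z\|_r\big).
\end{equation}
The matrix Bernstein inequality \cite{Tro} states that, for a centered symmetric $p\times p$ matrix $Z$ with $\|Z\|\le u$ and $\|\E Z^2\|\le v$,
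\begin{equation}\label{bern}
P(\|\bar Z\|\ge x)\le2p\exp\{-mx^2/(2v+2ux/3)\}.
\end{equation}

\subsection{Proof of Lemma \ref{sir}}

Drop the index $a$ and put $S=BX$. Define
\[
\Gamma=(B\Sigma B^\top)^{-1}\E[ST^\top],\quad \Theta=B^\top\Gamma,\quad \xi=T-\Gamma^\top S,\quad \mu=\E[X\xi^\top].
\]
By (C.2)--(C.5), the $k$ nonzero singular values of $\Gamma$ and of $\Theta$ lie in $[c,C]$, and $|\xi|\le C$. Moreover, $\E[S\xi^\top]=0$, and $\E[\xi\mid X]$ is a function of $S$. Hence $\mu=\E[(\E[X\mid S]-\Lambda S)\xi^\top]$ for every $\Lambda$, and (C.6) gives $\|\mu\|_F\le C\zeta$.

Write $\Omega=\hat\Sigma_0^{-1}$. Then $\hat\Theta_l-\Theta=N_l+F_l$, where $N_0=-\Theta$, $F_0=0$ and
\[
N_l=(I-\Omega\hat\Sigma_l)N_{l-1}+\Omega(\mathbb P_lX\xi^\top-\mu),\qquad
F_l=(I-\Omega\hat\Sigma_l)F_{l-1}+\Omega\mu .
\]
Let $\nu=(1-\kappa)/4$. By \eqref{bern} with $u,v\le Cp$, each event $\mathcal E_l=\{\|\hat\Sigma_l-\Sigma\|\le n^{-\nu}\}$ fails with probability at most $2p\exp(-cn^{2\nu})$. On $\mathcal E_0$ we have $\|\Omega\|\le2K$. On $\bigcap_{l=0}^L\mathcal E_l$ we also have $\|I-\Omega\hat\Sigma_l\|\le1/2$ for all $l\le L$, so $\|F_L\|_F\le C\zeta$.

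Condition on fold $0$, with $\mathcal E_0$ holding, and put $a_l=\sup_{|v|=1}\|N_l^\top v\|_r$. For a unit vector $v$,
\[
N_l^\top v=N_{l-1}^\top(I-\Sigma\Omega)v+(\mathbb P_l-\E')Z,\qquad Z=(v^\top\Omega X)(\xi-N_{l-1}^\top X),
\]
where $\E'$ integrates a fresh observation with $N_{l-1}$ held fixed. Since $|X|\le K\sqrt p$, Minkowski's integral inequality gives, for $j\in\{2,r\}$,
\[
\big\|(\E'|Z|^j)^{1/j}\big\|_r\le C(1+\sqrt p\,a_{l-1})\|v^\top\Omega X\|_j\le C(1+\sqrt p\,a_{l-1})\,p^{1/2-1/j}.
\]
Apply \eqref{ros} conditionally on $N_{l-1}$. Using $p\le m$ and $\sqrt{p/n}\le n^{-\nu}$, we obtain
\[
a_l\le C_r(n^{-\nu}a_{l-1}+n^{-1/2}).
\]
Since $a_0\le C$ and $L\nu\ge1/2$, it follows that $a_L\le C_rn^{-1/2}$. Summing over the $p$ coordinate vectors shows that $\|N_L\|_F$ has $L^r$ norm at most $C_r\sqrt{p/n}$.

Let $\mathcal E$ be the event that $\mathcal E_0,\dots,\mathcal E_L$ hold and $\|\hat\Theta_L-\Theta\|\le\sv_k(\Theta)/3$. If $\zeta_0$ is small, Markov's inequality with arbitrary $r$ shows that $P(\mathcal E^c)$ decays faster than any power of $n$. On $\mathcal E$ put $G=(\Gamma O)^\top$ and $D=(F_LO)^\top$. Then
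\[
\hat B-D-GB=O^\top N_L^\top,\qquad
\sv_k(GB)\ge\sv_k(\hat\Theta_L)-\tfrac13\sv_k(\Theta)\ge\tfrac13\sv_k(\Theta).
\]
Thus the singular values of $G$ lie in $[c,C]$. Off $\mathcal E$ put $G=I$ and $D=0$. For each $x\in[-K,K]^p$, the norm in the definition of accuracy is at most $C_r|x|/\sqrt n+P(\mathcal E^c)^{1/r}\le C_r\sqrt{p/n}$. \qed

\subsection{Proof of Lemma \ref{plug}}

Fix $a$ and drop it from $B_a$ and $\eta_a$. Fix $x\in[-K,K]^p$ with $Bx$ in the support of $BX$. We first show that
\begin{equation}\label{point}
\|\hat Q_b(x,a)-Q_0(x,a)\|_r\le C_rt\qquad(r\ge2).
\end{equation}
Accuracy concerns only the joint law of $(b,G)$, so we may take this pair independent of fold $L+1$. Let $P'$ and $\E'$ refer to a fresh observation, given $(b,G)$. Put
\[
Z=b_a(X-x)/h,\qquad Z^\circ=GB(X-x)/h,\qquad \rho=(h|Z-Z^\circ|)\wedge1 .
\]
For each fixed value of $X$ we have $\|\rho\|_r\le C_rt$. For a small constant $\delta\le1/2$, let $\mathcal G$ be the event $P'(\rho>\delta h)\le th^k$. Markov's inequality gives $P(\mathcal G^c)\le C_r(t/h)^r/(th^k)$ for every $r$. As $t/h=t^{1-1/s}$ and $s>1$, this probability decays faster than any power of $t$.

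If $|Z|\le1$ and $\rho\le\delta h$, then $X$ belongs to the nonrandom set $\mathcal N=\{x':|B(x'-x)|\le Ch\}$. By (C.4), $P(X\in\mathcal N)\le Ch^k$. Hence $P'(|Z|\le1)\le Ch^k$ on $\mathcal G$.

Let $\varphi$ be the vector of monomials of degree less than $s$. Let $\vartheta$ be the corresponding vector of Taylor coefficients of $z\mapsto\eta(Bx+hG^{-1}z)$ at zero, and put $\varepsilon=\omega^aY-\vartheta^\top\varphi(Z)$. The intercept of $\vartheta$ is $Q_0(x,a)$. The fitted coefficients differ from $\vartheta$ by $\hat\Psi^{-1}\hat v$, where
\[
\hat\Psi=h^{-k}\mathbb P_{L+1}\big[\varphi(Z)\varphi(Z)^\top\one_{|Z|\le1}\big],\qquad
\hat v=h^{-k}\mathbb P_{L+1}\big[\varphi(Z)\varepsilon\one_{|Z|\le1}\big].
\]
Write $\Psi$ and $v$ for their means given $(b,G)$.

\emph{The matrix $\Psi$.} Shrink the convex support of $BX$ toward $Bx$ by a factor $ch$. By (C.4), this shows that $Z^\circ$ has density at least $ch^k$ on a subset of $\{|z|\le1/2\}$ of volume at least $c$. By compactness, the volume of $\{|z|\le1:|u^\top\varphi(z)|\le y\}$ tends to zero with $y$, uniformly over unit vectors $u$. Therefore
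\[
h^{-k}\E'[(u^\top\varphi(Z^\circ))^2\one_{|Z^\circ|\le1/2}]\ge c_1,
\]
where $c_1>0$ does not depend on $\delta$. If $\rho\le\delta h$, then $|Z-Z^\circ|\le\delta$. On $\mathcal G$ we obtain $u^\top\Psi u\ge c_1-C\delta-Ct\ge c_1/2$, once $\delta$ and $t$ are small.

\emph{The vector $v$.} We have $\E'[\omega^aY\mid X]=\eta(Bx+hG^{-1}Z^\circ)$, and $\eta$ is bounded and Lipschitz. Taylor's theorem gives $|\E'[\varepsilon\mid X]|\le C(\rho+t)$ when $|Z|\le1$. Thus, on $\mathcal G$,
\[
|v|\le Ct+Ch^{-k}\E'[\rho\one_{X\in\mathcal N}].
\]
By Minkowski's inequality, the right side has $L^r$ norm at most $C_rt$.

\emph{Sampling error.} The residual $\varepsilon$ is bounded when $|Z|\le1$, and $mh^k\ge ct^{-2}$. On $\mathcal G$, inequality \eqref{ros} bounds the conditional $L^r$ norms of $\hat v-v$ and $\hat\Psi-\Psi$ by $C_r(mh^k)^{-1/2}\le C_rt$. In particular, outside an event of probability $C_rt^r$, the event $\mathcal G$ holds and $\hat\Psi\succeq(c_1/4)I$. On the exceptional event the clipped error is at most one. This proves \eqref{point}.

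We finish as in \cite{AT}. Let $e(x)=\max_a|\hat Q_b(x,a)-Q_0(x,a)|$. The loss at $x$ is at most $2e(x)\one\{2e(x)\ge\Delta(x)\}$. By \eqref{point}, its mean is at most $C_rt\min\{1,(t/\Delta(x))^{r-1}\}$. Take $r=\alpha+2$ and integrate over $x$ using (C.1). \qed

\subsection{Proof of Lemma \ref{gibbs}}

By (C.1), every rule $d$ satisfies
\begin{equation}\label{disagree}
P(d(X)\ne d_0(X))\le R(d)/t+Kt^\alpha .
\end{equation}
Condition on folds $0,\dots,L+1$. Put $\ell_b=(\omega^{d_0(X)}-\omega^{d_b(X)})Y$, $R_b=\E\ell_b=R(d_b)$ and $\hat R_b=\mathbb P_{L+2}\ell_b$. Then $|\ell_b|\le K$, and \eqref{disagree} gives $\lambda\E\ell_b^2\le(R_b+Kt^{1+\alpha})/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\exp\{\lambda m(R_b/2-\hat R_b-Kt^{1+\alpha}/2)\}\le1 .
\]
Integrate with respect to $\Pi$. The inequality $\int f\,d\hat\Pi\le\KL(\hat\Pi,\Pi)+\log\int e^f\,d\Pi$ and Jensen's inequality give
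\[
\tfrac12\E\int R_b\,d\hat\Pi\le\E\Big[\int\hat R_b\,d\hat\Pi+\frac{\KL(\hat\Pi,\Pi)}{\lambda m}\Big]+\tfrac12Kt^{1+\alpha}.
\]
The distribution $\hat\Pi$ minimizes the bracket. We may therefore replace it there by $\Pi'$, and then use $\E\hat R_b=R_b$. Finally, the treatment $d_\Pi(x)$ has $\hat\Pi$-weight at least $1/M$, so $R(d_\Pi)\le M\int R_b\,d\hat\Pi$. \qed

\subsection{The upper bounds and Theorem \ref{safe}}

\emph{The class $\cP$.} Take $t=\epsilon_n+t_*$. Under $\Pi$, let all entries of $b$ be independent $N(0,1/p)$. Under $\Pi'$, let them be independent normal with means $(B_1,\dots,B_M)$ and variance $t^2/p$. A draw from $\Pi'$ is $t$-accurate, because $|x|\le K\sqrt p$. Also
\[
\KL(\Pi',\Pi)\le Mkp\log(1/t)+\tfrac p2\textstyle\sum_a\|B_a\|_F^2\le Cp\log n\le Cnt^{2+\alpha}.
\]
Lemmas \ref{plug} and \ref{gibbs} give $\E R(d_\Pi)\le Ct^{1+\alpha}$. This proves the upper bounds of Theorem \ref{drop}. It also proves that of Theorem \ref{main} when $t_*\le\min\{t_1,t_2\}$.

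In the remaining cases $\zeta\le t_*\sqrt{\log n}$, which tends to zero, so Lemma \ref{sir} applies.

\emph{The case in which $t_1$ is smallest.} Take $t=\epsilon_n+t_1$. Since $|D_ax|\le C\zeta\sqrt p$, each $\hat B_a$ is $t$-accurate. Lemma \ref{plug} bounds the expected regret of $d_{\hat B}$ by $Ct^{1+\alpha}$.

\emph{The case in which $t_2$ is smallest.} Take $t=\epsilon_n+t_2$. Let $\Pi$ and $\Pi'$ have independent normal entries of variance $t^2/p$, with means $(\hat B_a)_a$ and $(\hat B_a-D_a)_a$ respectively. A draw from $\Pi'$ is $t$-accurate by Lemma \ref{sir}, and
\[
\KL(\Pi',\Pi)=\frac p{2t^2}\sum_a\|D_a\|_F^2\le\frac{Cp\zeta^2}{t^2}\le Cnt^{2+\alpha}.
\]
Lemmas \ref{plug} and \ref{gibbs} again give $Ct^{1+\alpha}$. This completes the upper bound of Theorem \ref{main}.

\emph{Proof of Theorem \ref{safe}.} Let $d_1$ and $d_2$ be the rules just constructed for $\cP_\zeta$ and $\cP$. Condition on folds $0,\dots,L+2$, and let $R_1,R_2$ be their regrets. Put $t=\epsilon_n+t_*$, $\tau=t/(4K^2)$ and $\ell=(\omega^{d_2(X)}-\omega^{d_1(X)})Y$, so that $\E\ell=R_1-R_2$. Let $\Phi$ be the product of $1+\tau\ell_i$ over fold $L+3$. Use $d_2$ if $\Phi\ge n^{1+\alpha}$, and $d_1$ otherwise.

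If $R_1\le R_2$, then $\E\Phi\le1$, so $d_2$ is used with probability at most $n^{-1-\alpha}$. Hence the conditional expected regret is always at most $R_1+n^{-1-\alpha}$.

Next, $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Applying \eqref{disagree} to both rules gives
\[
\E\Phi^{-1}\le\exp\{-\tfrac12m\tau(R_1-3R_2-2Kt^{1+\alpha})\}.
\]
We have $m\tau t^{1+\alpha}\ge c\log n$. If $R_1\ge3R_2+C't^{1+\alpha}$ for a large constant $C'$, Markov's inequality shows that $d_1$ is used with probability at most $n^{-1-\alpha}$. Hence the conditional expected regret is also at most $3R_2+C't^{1+\alpha}+n^{-1-\alpha}$. Taking expectations in the two bounds proves the theorem. \qed

\subsection{The lower bounds}

We use the following form of Assouad's method; see \cite[Chapter 2]{Tsy}. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{lemma}\label{assouad}
Let $P_\sigma\in\mathcal Q$ be indexed by strings $\sigma$ of $N$ bits. Suppose that $H^2(P_\sigma,P_{\sigma'})\le C/n$ whenever $\sigma$ and $\sigma'$ differ in one bit. Let $\nu_1,\dots,\nu_N$ be measures of total mass at least $ct^\alpha$ whose sum is at most the law of $X$ under every $P_\sigma$. Suppose that, for every $\sigma$ and $\nu_j$-almost every $x$, we have $\Delta(x)\ge ct$ and reversing bit $j$ changes $d_0(x)$. Then $\MR(\mathcal Q)\ge c't^{1+\alpha}$ for large $n$.
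\end{lemma}

\begin{proof}
Fix such an $x$ and two strings that differ in bit $j$. The two probabilities that a rule errs at $x$ sum to at least
\[
1-\mathrm{TV}(P_\sigma^n,P_{\sigma'}^n)\ge\tfrac12(1-H^2/2)^{2n}\ge c.
\]
Each error costs at least $ct$. Integrate against $\nu_j$, sum over $j$ and average over $\sigma$.
\end{proof}

\subsubsection*{A common construction}

In each family below, $t$ tends to zero and $w=t^\alpha$. Let $q=p-2k$, so that $q\asymp p$. Choose orthogonal vectors $g_1,\dots,g_q\in\R^q$ with $|g_j|^2=q$ and entries bounded by $\sqrt2$. A rescaled discrete cosine basis has these properties. Let $f$ be an even density supported on $[-1,1]$ with $\sqrt f\in C^\infty(\R)$, and let $F(z)=\prod_{l\le k}f(z_l)$.

Choose an even $C^\infty$ function $\psi$, nondecreasing on $[0,\infty)$, with
\[
\psi=0\text{ on }[0,3],\qquad\psi(y)=y\text{ on }[4,12],\qquad\psi=13\text{ on }[13,\infty).
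\]
Then $\psi(y+9)-\psi(y)\ge3$ for $0\le y\le9$. The function $\chi(y)=\operatorname{sign}(y)\psi(y)$ is smooth and odd.

\emph{Covariates.} Write $X=(U,V,W)\in\R^k\times\R^k\times\R^q$. Draw a patient from one of three groups.
\begin{itemize}
\item Group I has probability $1/2$. Here $W=0$ and $U$ is uniform on $[-18,18]^k$. The vector $V$ equals $U$, except that $V_1=(|U_1|+9)\bmod18$.
\item Group II has probability $1/2-w$. Here $U\sim F(\cdot-15e_1)$, $V\sim F$, and $W$ is uniform on $\{\pm g_j:j\le q\}$, all independently.
\item The rare group has probability $w$. Here $V=U$, and the law of $(U,W)$ depends on the family.
\end{itemize}
Finally, multiply $(U,W)$ by one fair random sign and $V$ by another, independently. All links will be even, so contrasts between treatments may be computed before these signs are applied.

\emph{Scores and links.} Treatment 1 has the score $S=U+(\theta^\top W)e_1$, where $|\theta|\le1$ and $|\theta^\top W|\le1$. All other treatments have the score $V$. The links are
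\[
\eta_1(z)=\tfrac12+c_0\{\psi(z_1)+\delta(z)\},\qquad\eta_2(z)=\tfrac12+c_0\psi(z_1),\qquad\eta_a=\tfrac12-c_0\quad(a\ge3).
\]
The perturbation $\delta$ is even, satisfies $|\delta|\le t$, and has bounded H\"older norm of order $s$.

\emph{Responses.} The functions $y,\one_{I_1},\dots,\one_{I_J}$ are linearly independent on $[0,1]$. We can therefore choose bounded functions $\phi_0,\dots,\phi_k$ as follows. The function $\phi_0$ has $\int y\phi_0=1$ and integrates to zero on every slice. For $l\ge1$, the function $\phi_l$ has $\int y\phi_l=0$, and its integral is $1$ on $I_l$, $-1$ on $I_J$, and zero on the other slices. Given treatment $a$ and score $z$, let $Y$ have density
\begin{equation}\label{resp}
1+\{\eta_a(z)-\tfrac12\}\phi_0(y)+c_0\sum_{l=1}^k\chi(z_l)\phi_l(y).
\end{equation}
Its mean is $\eta_a(z)$. Fix $c_0>0$ so small that \eqref{resp} is at least $1/2$. The squared Hellinger distance between two such densities is then at most $C$ times the squared distance between their coefficients.

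\emph{Verification of (C.1)--(C.5).} In Families 1--4, the rare group will have three properties:
\begin{enumerate}
\item[(i)] $U$ and $S$ have densities bounded by $C$ and supported in $[-10,10]^k$;
\item[(ii)] $W$ has entries bounded by $\sqrt2$, and $w\E[WW^\top\mid\text{rare}]\preceq CI$;
\item[(iii)] $|Q_0(X,1)-Q_0(X,2)|\ge c_0t/2$.
\end{enumerate}
These imply (C.1)--(C.5) for $K\ge K_0$, as we now check.

Treatments 1 and 2 are always the two best. In Groups I and II we have $|\psi(S_1)-\psi(V_1)|\ge3$, so $\Delta\ge2c_0$. Thus $P(\Delta\le y)$ is zero for $y<c_0t/2$ and at most $t^\alpha$ for $y<2c_0$. This gives (C.1).

The random signs give $\E X=0$. In Group II, $\E WW^\top=I$. With (i) and (ii), this bounds the entries of $X$ and the norm of $\Sigma$. For the lower bound on $\Sigma$, write $v=(v_U,v_V,v_W)$. Group I gives $|v_U|^2+|v_V|^2\le Cv^\top\Sigma v$. Group II then gives $|v_W|^2\le C(v^\top\Sigma v+|v_U|^2+|v_V|^2)$. This proves (C.2).

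Assumption (C.3) holds by construction. In Group I both scores are uniform on $[-18,18]^k$, and the other groups add bounded densities supported inside this cube. This gives (C.4).

For either score $Z$, the first $k$ columns of the matrix in (C.5) have entries $c_0\E[Z_i\chi(Z_l)]$. By independence and symmetry of the coordinates, Groups I and II contribute a diagonal matrix with diagonal entries at least $c$. The rare group contributes $O(w)$. This gives (C.5).

\emph{Linearity.} The random signs give $\E[(U,W)\mid V]=0$, so linearity is exact for $a\ge2$. They also give $\E[V\mid S]=0$. Since $U=S-(\theta^\top W)e_1$, assumption (C.6) holds whenever
\begin{equation}\label{defect}
\sqrt2\,\|\E[W\mid S]\|_2\le\zeta .
\end{equation}

Unless stated otherwise, the law of $X$ does not depend on $\sigma$, and $\nu_j$ is the part of that law contributed by rare patients with label $j$.

\subsubsection*{Family 1: an unknown link}

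Take $t=n^{-s/(2s+k)}$, $h=t^{1/s}$ and $\theta=0$. Place $N\asymp h^{-k}$ disjoint cubes of side $4h$, with centers $u_j$, inside $8e_1+[-1,1]^k$. A rare patient has a uniform label $j$, and has $W=0$ and $(U-u_j)/h\sim F$. Choose a smooth function $0\le\beta\le1$ that equals one on $[-1,1]^k$ and is supported in $(-2,2)^k$. For $\sigma\in\{\pm1\}^N$, put
\[
\delta(z)=t\sum_j\sigma_j\Big\{\beta\Big(\frac{z-u_j}h\Big)+\beta\Big(\frac{-z-u_j}h\Big)\Big\}.
\]
Its H\"older norm is bounded, because $t=h^s$ and the supports are disjoint. A rare patient with label $j$ has contrast $Q_0(X,1)-Q_0(X,2)=c_0t\sigma_j$. Properties (i)--(iii) hold, and $\E[W\mid S]=0$. Reversing one bit changes \eqref{resp} by $O(t)$ on an event of probability $O(h^k)$. Hence $H^2\le Ct^2h^k=C/n$, and Lemma \ref{assouad} gives
\begin{equation}\label{low1}
\MR(\cP_0)\ge cn^{-s(1+\alpha)/(2s+k)}.
\end{equation}

\subsubsection*{Family 2: directions hidden by a violation of linearity}

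Let $\sqrt{p/n}\le t\le t_3$ and $N=\min\{q,\lceil nt^{2+\alpha}\rceil\}$. Since $nt^{2+\alpha}\le p\le Cq$, we have $N\ge cnt^2w\ge cpw$. Thus
\begin{equation}\label{sizes}
t^2w/N\le C/n,\qquad w/N\le C/q .
\end{equation}
Take $\delta=0$ and $\theta=(t/q)\sum_{j\le N}\sigma_jg_j$ with $\sigma\in\{\pm1\}^N$. Then $\theta^\top g_j=t\sigma_j$ for $j\le N$. A rare patient has $U\sim F(\cdot-8e_1)$ and, independently, $W$ uniform on $\{\pm g_j:j\le N\}$. The label is $j$.

Since $\psi$ is linear near $[7,9]$, the contrast of a rare patient is $c_0\theta^\top W=\pm c_0t\sigma_j$. Properties (i)--(iii) hold, with (ii) following from \eqref{sizes}. Reversing bit $j$ moves $S$ by $2t$ when $W=\pm g_j$, and otherwise leaves it unchanged. In Group II this does not affect \eqref{resp}, because $\psi$ and $\chi$ are constant on $[13,\infty)$ and on $(-\infty,-13]$. Hence $H^2\le Ct^2w/N\le C/n$.

It remains to check \eqref{defect}. Let $f_S\ge c$ be the density of $S$, and write
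\begin{equation}\label{coef}
f_S(z)\,\E[W\mid S=z]=\sum_ja_j(z)g_j .
\end{equation}
For $j>N$ we have $a_j=0$. For $j\le N$, the events $W=g_j$ and $W=-g_j$ are equally likely within each group. Their probabilities are $O(1/q)$ by \eqref{sizes}. The corresponding conditional densities of $S$ are translates by $2te_1$ of a Lipschitz function. So $|a_j|\le Ct/q$, and orthogonality gives
\[
\|\E[W\mid S]\|_2^2\le CNt^2/q\le C(t^2+nt^{4+\alpha})/p .
\]
For $t=c_2\min\{t_1,t_2,t_3\}$ with a small constant $c_2$, this is at most $\zeta^2/2$. Provided that this $t$ is at least $\sqrt{p/n}$, Lemma \ref{assouad} gives
\begin{equation}\label{low2}
\MR(\cP_\zeta)\ge c\min\{t_1,t_2,t_3\}^{1+\alpha}.
\end{equation}

\subsubsection*{Family 3: unknown directions under exact linearity}

Use Family 2 with $t=\sqrt{p/n}$ and one change. In Group II and in the rare group, draw $S$, rather than $U$, from the stated translate of $F$. Then set $U=S-(\theta^\top W)e_1$. Rare patients still have $V=U$, so their contrast is unchanged and (i)--(iii) hold. Now $\E[W\mid S]=0$, so the family lies in $\cP_0$.

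To bound $H^2$, condition on the group, on the drawn value of $W$ and on the two signs. The law of these variables does not depend on $\sigma$. Reversing bit $j$ matters only when $W=\pm g_j$, which has probability $O(1/q)$. In that case it translates the density of $U$ by $2t$, leaves the law of $V$ given $U$ unchanged, and changes \eqref{resp} by $O(t)$. Since $\sqrt F$ is Lipschitz and compactly supported, convexity of $H^2$ gives $H^2\le Ct^2/q\le C/n$.

Define $\nu_j$ as before, but replace the density of $U$ by $\min_\pm F(\cdot-8e_1\pm te_1)$. This measure does not depend on $\sigma$, and it retains at least half of the mass when $t$ is small. Lemma \ref{assouad} gives
\begin{equation}\label{low3}
\MR(\cP_0)\ge c(p/n)^{(1+\alpha)/2}.
\end{equation}
Because $\cP_0\subset\cP_\zeta$, this also proves \eqref{low2} in the case left out above. Together, \eqref{low1}, \eqref{low2} and \eqref{low3} prove the lower bound of Theorem \ref{main}.

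\subsubsection*{Family 4: the logarithm}

We now hide about $\log n$ bits in each coefficient. The device is the one used to show that sinusoids have infinite VC dimension \cite{Vap}. Take $t=t_*$, $h=t^{1/s}$ and $L'=\lfloor\log_8h^{-1/2}\rfloor$. Since $p\le n^\kappa$, we have $L'\asymp\log n$. Let
\[
\delta(z)=t\,\beta_1(z_1)\cos(2\pi z_1/h),
\]
where $0\le\beta_1\le1$ is smooth and even, equals one on $[-2,2]$, and vanishes outside $[-3,3]$. The H\"older norm of $\delta$ is bounded because $t=h^s$. For bits $\sigma_{jl}\in\{0,1\}$, with $j\le q$ and $l\le L'$, define $\theta$ by
\[
\theta^\top g_j=\frac h2\sum_{l=1}^{L'}8^{L'-l}\sigma_{jl}.
\]
Then $|\theta^\top g_j|\le\sqrt h$ and $|\theta|\le\sqrt h$.

A rare patient has a uniform label $(j,l)$ and $W=\pm8^{l-L'}g_j$ with a fair sign. Independently, draw $\xi\sim F$ and a uniform integer $i$ with $|i|\le1/h$. Put $U=(h(i+\xi_1/16),\xi_2,\dots,\xi_k)$. Properties (i) and (ii) hold. Also $|S_1|,|V_1|\le2$, so $\psi$ and $\chi$ vanish at both points.

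For this patient,
\[
\theta^\top W/h=\pm\tfrac12\sum_{l'}8^{l-l'}\sigma_{jl'}.
\]
The terms with $l'<l$ are integers, and those with $l'>l$ sum to at most $1/14$ in absolute value. Modulo one, $S_1/h$ is therefore within $1/14+1/16<1/6$ of $\sigma_{jl}/2$. The contrast $c_0t\cos(2\pi S_1/h)$ has sign $(-1)^{\sigma_{jl}}$ and absolute value at least $c_0t/2$. This gives (iii).

Reversing bit $(j,l)$ does not affect the responses in Groups I and II. For a rare patient with label $(j,l')$, it changes $S_1/h$ by $\pm8^{l'-l}/2$, which is an integer if $l'>l$. Therefore
\[
H^2\le\frac{Ct^2w}{qL'}\sum_{l'\le l}64^{l'-l}\le\frac{Ct^{2+\alpha}}{p\log n}=\frac Cn .
\]
In \eqref{coef}, Group II contributes at most $C\sqrt h/q$ to $|a_j|$, by the argument used for Family 2. The rare group contributes at most $Cw/q$, because its density of $S$ given $W$ is bounded. The left side of \eqref{defect} is thus at most $C(\sqrt h+w)$. This is below $n^{-\gamma}$ for some constant $\gamma>0$ and large $n$.

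Lemma \ref{assouad} gives $\MR(\cP_\zeta)\ge ct_*^{1+\alpha}$ for $\zeta\ge n^{-\gamma}$. With \eqref{low1}, \eqref{low3} and $\cP_0\subset\cP_\zeta\subset\cP$, this proves Theorem \ref{drop}(a).

\subsubsection*{Family 5: exact linearity without coverage}

Take $t=t_3$ and $\delta=0$, and delete the last sum in \eqref{resp}. Redefine $q=p-2k+1\ge2$, choose $g_1,\dots,g_q\in\R^q$ as before, and read their indices modulo $q$. Draw a uniform label $j$ and a fair sign $\varepsilon$.
\begin{itemize}
\item With probability $1-w$, draw $(U,V)$ as in Group I and put $W=U_1g_j$.
\item With probability $w$, draw $U\sim F(\cdot-8e_1)$, and put $V=U$ and $W=U_1g_j+\varepsilon tg_{j+1}$.
\end{itemize}
Apply the two random signs, and observe $X=(U_2,\dots,U_k,V,W)\in\R^p$.

Given $\sigma\in\{\pm1\}^{q-1}$, define signs $\tau_1=1$ and $\tau_{j+1}=\sigma_j\tau_j$ for $j<q$. Put $\sigma_q=\tau_q\tau_1$. Treatment 1 now has the score
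\[
S=(\theta^\top W,U_2,\dots,U_k),\qquad\theta=q^{-1}\sum_j\tau_jg_j,
\]
where $|\theta|=1$. The other treatments keep the score $V$. For ordinary patients, $S$ is uniform on $[-18,18]^k$ and $|S_1|=|U_1|$. For rare patients, $|S_1|=|U_1|+\varepsilon t\sigma_j$, so the contrast is $c_0\varepsilon t\sigma_j$. Assumptions (C.1), (C.3) and (C.4) follow as before. The three blocks of $X$ are centered and uncorrelated, and $\E WW^\top=(\E U_1^2+wt^2)I$. So (C.2) also holds.

For linearity, put $Z_i=\tau_ig_i^\top W/q$. Then $W=\sum_i\tau_iZ_ig_i$ and $S_1=\sum_iZ_i$. Given the group and the label, the nonzero $Z_i$ have independent fair signs, and these are independent of their absolute values and of $U_2,\dots,U_k$. The joint law of $(Z_1,\dots,Z_q,U_2,\dots,U_k)$ is therefore invariant under cyclic shifts of the $Z_i$. Hence $\E[Z_i\mid S]=S_1/q$ and $\E[W\mid S]=\theta S_1$. The random signs give $\E[V\mid S]=0$ and $\E[(U,W)\mid V]=0$. The family thus lies in $\cP_{\rm lin}$.

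The law of $X$ does not depend on $\sigma$, and the response to treatment 1 depends only on $|S_1|$. Reversing bit $j<q$ affects only rare patients with label $j$ or $q$. So $H^2\le Ct^2w/q\le C/n$. Rare patients with labels $j<q$ have total probability at least $w/2$. Lemma \ref{assouad} gives $\MR(\cP_{\rm lin})\ge ct_3^{1+\alpha}$. Since $\cP_0\subset\cP_{\rm lin}\subset\cP$, this proves Theorem \ref{drop}(b). \qed

\end{document}
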